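# Can Message Passing Follow the Ricci Flow? A Width–Depth Law for Node Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The attribute discrete Ricci flow prescribes how the similarity across each edge should change, and leaves it to a graph neural network to move the node features accordingly. We ask how accurately any network can do this. For isotropic random features on locally tree-like graphs, we show that the least mean-square error of a depth-$r$ rule, however nonlinear, is governed by constants that do not depend on the definition of curvature. With $m$-dimensional features, the constant of an edge vanishes exactly when $r$ rounds of $m$-core peeling delete it. On $\Delta$-regular graphs there are three phases in $\alpha=(m-1)/\Delta$. The relative error is zero for $\alpha\ge1$, is $e^{-\Theta(r)}$ for $1/2<\alpha<1$, and decreases to $1-2\alpha$ for $\alpha\le1/2$. At large degree and $0<\alpha<1$ it converges to
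$$\Big(1+2\sum_{k=1}^{r}\big(\tfrac{\alpha}{1-\alpha}\big)^k\Big)^{-1},$$
and an explicit non-backtracking architecture attains this limit.

## 1 Introduction

Graph neural networks (GNNs) are often designed by choosing a differential equation and letting the node features follow it. For the heat equation (Chamberlain et al., 2021) this is straightforward, since each node receives a velocity that it can compute from its neighbors.

Chen et al. (2025) proposed the Ricci flow as an alternative. Their attribute discrete Ricci flow (Attri-DRF) treats the cosine similarity across an edge as its weight and changes it at a rate set by curvature. This equation assigns velocities to *edges*, and each node must serve all of its edges with one feature vector. Their model, Graph Neural Ricci Flow (GNRF), solves the equation one edge at a time and adds the solutions. Its hypergraph extension (Zhou et al., 2026) does the same.

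The summands interfere, so the network need not follow the flow that motivated it. To our knowledge, the size of this discrepancy has not been determined, nor whether another architecture could remove it. We therefore ask: **how closely can message passing of a given width and depth follow the Ricci flow?**

The closest result comes from rigidity theory. Peled (2026) found the asymptotic rank of the relevant linear system on regular graphs of large girth. Rank counts the independent edge velocities available to a solver that sees every feature. It does not determine what a local network can do, or whether Ricci velocities are easier to produce than others. We answer both questions. Our contributions are:

1. We prove that the optimal error splits into a sum over edges, with coefficients independent of the curvature, and we characterize when a coefficient is zero.
2. We determine the three phases for every width and every degree $\Delta\ge3$.
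3. We compute the error of GNRF and the optimal error at each depth in the large-degree limit, and we give a model that attains the optimum.

## 2 Preliminaries

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph. Node $i$ carries a unit vector $h_i\in\mathbb R^m$. We call $m\ge2$ the *width* and put $d=m-1$. The ball $B_r(i)$ consists of the nodes within distance $r$ of $i$, and $B_r(e)=B_r(i)\cup B_r(j)$ for $e=ij$. An edge is *inside* a ball if both endpoints belong to it. For $i\sim j$, let $\theta_{ij}$ be the angle between $h_i$ and $h_j$, and let
$$u_{ij}=\frac{h_j-\cos\theta_{ij}\,h_i}{\sin\theta_{ij}}$$
be the unit tangent vector at $h_i$ pointing toward $h_j$.

**Attri-DRF and GNRF.** Chen et al. (2025) set $w_{ij}=\cos\theta_{ij}+1+\epsilon$, with $\epsilon>0$, and require $\partial_tw_{ij}=-\kappa_{ij}w_{ij}$. In terms of the velocities $v_i=\partial_th_i\in h_i^\perp$, this reads
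$$(Rv)_{ij}:=\langle v_i,u_{ij}\rangle+\langle v_j,u_{ji}\rangle=b_{ij},\qquad b_{ij}:=-\frac{\kappa_{ij}w_{ij}}{\sin\theta_{ij}}.\tag{1}$$
With its default equal split between endpoints, GNRF is
$$v_i=\tfrac12\sum_{j\sim i}b_{ij}u_{ij}.\tag{2}$$

**Edge curvature.** A *curvature of range $s$* assigns to each edge $e$ a measurable function $\kappa_e$ of the weights inside $B_s(e)$. The Forman, Ollivier and approximate resistance curvatures used by Chen et al. are bounded and have range at most 2. On a finite tree, every function of the weights qualifies for large $s$.

**Local rules and their defect.** A *depth-$r$ rule*, $r\ge1$, chooses $v_i\in h_i^\perp$ as a measurable function of the features in $B_r(i)$ and the curvatures of the edges inside $B_r(i)$. The function may depend on $i$ and on the whole graph. We require only that $\mathbb E\langle v_i,u_{ij}\rangle^2<\infty$ for $j\sim i$. This covers every continuous $r$-layer message-passing network, with node identifiers and messages of any size. The *defect* of a rule is
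$$\mathcal D(v)=\mathbb E\|Rv-b\|^2,$$
and its *relative defect* is $\mathcal D(v)/\mathbb E\|b\|^2$. Leaving the features still has relative defect 1. The defect measures first-order tracking error: after a short time $t$, the angles produced by $v$ differ from those of the Ricci flow by $-t(Rv-b)+o(t)$.

**Isotropic features.** Given $r$ and $s$, an edge $e$ is *tree-like* if $B_{2r+s}(e)$ induces a tree. Every edge is tree-like when the girth is at least $4r+2s+3$. We assume throughout that:

- the features have a joint density, and $\mathbb E\|b\|^2<\infty$;
- for each tree-like $e$, the marginal density on $B_{2r+s}(e)$ depends only on the weights inside that ball.

Independent uniform features satisfy both conditions on every graph, if $m\ge4$ and the curvature is bounded. On a tree, the second condition allows any density for the weights, homophilic or heterophilic.

## 3 Following Attri-DRF by Message Passing

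A network designed for one curvature might hope to exploit correlations between the curvatures of adjacent edges. Our first result shows that this gains nothing.

> **Theorem 1.** *Each tree-like edge $e$ has a constant $\beta_r(e)\in[0,1]$, depending only on $m$, $r$ and the tree $B_{2r}(e)$, with the following property. If all edges are tree-like, then for every curvature of range $s$ and every isotropic feature law,*
> $$\inf_{\text{depth-}r\text{ rules }v}\mathcal D(v)=\sum_{e\in\mathcal E}\beta_r(e)\,\mathbb Eb_e^2.$$

The reason is a symmetry. Reflecting all features in one branch of a tree can reverse $u_{ij}$ while preserving every weight, and hence every curvature. This makes the demands of different edges orthogonal.

Theorem B.6 extends the formula to arbitrary graphs, up to the contribution of edges that are not tree-like. In a random graph that is regular of fixed degree, the expected number of such edges is bounded.

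### 3.1 Exact Flow

One *round of peeling* simultaneously deletes all nodes whose current degree is less than $m$, together with their edges. Repeating it leaves the $m$-core.

> **Theorem 2.** *A tree-like edge has $\beta_r(e)=0$ if and only if it is deleted within $r$ rounds. Moreover, on any graph whose edges are all deleted within $r$ rounds, a depth-$r$ rule (with the integrability requirement dropped) solves (1) exactly for almost all features.*

Solvability and local solvability can thus be far apart. On a finite tree, peeling deletes everything, so (1) is almost surely solvable even for $m=2$. But if all internal nodes have degree at least $m$, an edge at distance at least $r$ from every leaf survives $r$ rounds. Unless its curvature vanishes almost surely, depth-$r$ rules have defect bounded away from zero.

### 3.2 Three Phases

Let $\beta_r$ be the constant of an edge of the $\Delta$-regular tree, $\Delta\ge3$, and let $\alpha=d/\Delta$. By Theorem 1, $\beta_r$ is the optimal relative defect on every $\Delta$-regular graph of large girth, for every curvature with $\mathbb E\|b\|^2>0$.

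> **Theorem 3.** *Fix $m\ge2$ and $\Delta\ge3$.*
> 1. *If $\alpha\ge1$, then $\beta_r=0$ for every $r\ge1$.*
> 2. *If $1/2<\alpha<1$, then $\beta_r=e^{-\Theta(r)}$ as $r\to\infty$.*
> 3. *If $\alpha\le1/2$, then $\beta_r$ is positive and decreases to $1-2\alpha$.*

A count of equations and unknowns in (1) suggests a single threshold at $d=\Delta/2$. That is the threshold for approximation. Zero defect at any finite depth requires twice as many dimensions, and then one hop suffices. Strictly between the two thresholds, relative defect $\delta$ costs depth $\Theta(\log\delta^{-1})$.

## 4 Our Model: Non-Backtracking Ricci Flow

In this section $\mathcal G$ is $\Delta$-regular and all edges are tree-like.

### 4.1 Correcting GNRF

Let $M_i=\sum_{j\sim i}u_{ij}u_{ij}^T$, with pseudoinverse $M_i^+$.

> **Proposition 4.** *GNRF (2) has relative defect $(\Delta-1)/(2d)$. For $d<\Delta$, the optimum at depth one is $\beta_1=(1-\alpha)/(1+\alpha)$, and it is attained by*
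> $$v_i=\frac1{1+\alpha}\,M_i^+\sum_{j\sim i}b_{ij}u_{ij}.$$

So GNRF is inexact at every width. When $\Delta>2m-1$, it is further from the Ricci flow than features that do not move.

### 4.2 The Width–Depth Law

A deeper network can pass interference on to other nodes. Define
$$p_{ij}=\frac{M_i^+u_{ij}}{\langle u_{ij},M_i^+u_{ij}\rangle}.$$
This velocity of node $i$ contributes 1 to edge $ij$ and disturbs its other edges as little as possible. Node $i$ then asks its other neighbors to cancel the disturbance:
$$\mu^{(0)}_{ij}=b_{ij},\qquad \mu^{(\ell+1)}_{ji}=-\sum_{k\sim i,\ k\ne j}\mu^{(\ell)}_{ik}\langle p_{ik},u_{ij}\rangle.$$
The requests cannot travel forever, so they are tapered. Put
$$\Phi_r(\rho)=\frac1{1+2(\rho+\dots+\rho^r)},\qquad \rho_-=\frac{d-3}{\Delta-d},\qquad\rho_+=\frac d{\Delta-d-2}.$$
The **Non-Backtracking Ricci Flow** (NBRF) is the depth-$r$ rule
$$\frac{\partial h_i}{\partial t}=\sum_{\ell=0}^{r-1}\omega_\ell\sum_{j\sim i}\mu^{(\ell)}_{ij}p_{ij},\qquad \omega_\ell=\Phi_r(\rho_-)\sum_{k=\ell+1}^r\rho_-^k.\tag{3}$$

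> **Theorem 5.** *Let $4\le d\le\Delta-3$. For every $r\ge1$,*
> $$\Phi_r(\rho_+)\ \le\ \beta_r\ \le\ \text{relative defect of NBRF}\ \le\ \Phi_r(\rho_-).$$
> *In particular, if $r$ is fixed, $\Delta\to\infty$ and $d/\Delta\to\alpha\in(0,1)$, then $\beta_r\to\Phi_r\big(\frac\alpha{1-\alpha}\big)$, and NBRF is asymptotically optimal among all depth-$r$ rules.*

At the critical ratio $\alpha=1/2$, the limit is $1/(2r+1)$.

**Computational complexity.** Given the curvatures, forming all $p_{ij}$ costs $\mathcal O(|\mathcal V|m^3+|\mathcal E|m^2)$. Each round costs $\mathcal O(|\mathcal E|m)$, since a node can form $\sum_k\mu_{ik}^{(\ell)}p_{ik}$ once and subtract one term per neighbor. The total is linear in the size of the graph.

## 5 Numerical Values

Table 1 evaluates the formulas above. It involves no simulation.

| Width $m$ | GNRF (2) | $\beta_1$ | $\beta_2$ | $\beta_4$ | $\lim_r\beta_r$ |
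|---|---|---|---|---|---|
| 26 | 1.98 | 3/5 | [0.520, 0.569] | [0.500, 0.549] | 1/2 |
| 51 | 0.99 | 1/3 | [0.190, 0.216] | [0.101, 0.128] | 0 |
| 76 | 0.66 | 1/7 | [0.034, 0.043] | [0.0030, 0.0048] | 0 |
| 101 | 0.495 | 0 | 0 | 0 | 0 |

Table 1: Relative defects at degree $\Delta=100$, valid for every curvature.

In their experiments, Chen et al. replace the coefficients of (2) by a trained one-layer EdgeNet. The result is a bounded depth-2 rule, so no choice of its parameters can beat the column $\beta_2$.

## 6 Conclusion

On locally tree-like graphs with isotropic features, the accuracy with which message passing can follow Attri-DRF is set by width, depth and local degrees, whatever the curvature. Peeling decides exactness, and a non-backtracking rule is optimal at large degree.

The defect is an instantaneous quantity. Our lower bounds therefore obstruct tracking from an isotropic start, but our upper bounds are not guarantees along a trajectory, where isotropy may be lost. We make no claim about classification accuracy. Graphs with many short cycles remain open, as does the decay rate at $\alpha=1/2$ for fixed $\Delta$.

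# A Related Work

## A.1 Ricci Flow of Features

Chen et al. (2025) and Zhou et al. (2026) derive energy and decay bounds for features assumed to obey the attribute flow. Ma et al. (2026) remark that GNRF is a curvature-informed diffusion rather than an explicit Ricci flow. Proposition 4 quantifies the difference. Hehl et al. (2025) compare the feature geometry of neural networks with Ricci flow.

## A.2 Rigidity of Sparse Graphs

The map $R$ is the spherical version of the rigidity matrix (Asimow & Roth, 1978). Peled (2026, Theorem 1.3) shows that, for $d\ge2$, a $\Delta$-regular graph with few short cycles has generic $d$-rigidity rank $(\min\{\Delta/2,d\}+o(1))|\mathcal V|$. The value $\max\{1-2\alpha,0\}$ therefore already appears in his work, as the proportion of redundant rows. We show that it is the limiting error for each individual curvature, and we obtain the behavior at finite depth, including the second threshold $\alpha=1$.

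Our tree recursion is an instance of the cavity method. Benetti et al. (2018) apply that method to random springs, and Bordenave et al. (2011) and Peled use it to compute ranks. Removing nodes of degree at most $d$ is classical in rigidity, and parallel peeling is a standard distributed tool (Barenboim & Elkin, 2010). The main content of Theorem 2 is that no square-integrable rule improves on it.

## A.3 Limits of Local Computation

Loukas (2020) proves depth–width lower bounds by limiting communication, whereas our messages are unrestricted. Ravi (2026) bounds the depth needed for power flow through receptive fields. Celentano et al. (2020) bound first-order estimation methods by passing to trees. Pedregosa & Scieur (2020) derive average-case optimal gradient methods for random least squares. Theorem 5 is similar in spirit, with optimality over all nonlinear local rules. Non-backtracking expansions for quadratic problems appear in Moallemi & Van Roy (2006).

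# B Proof

Let $\Gamma_i=(\langle u_{ij},u_{ik}\rangle)_{j,k\sim i}$. A velocity $v_i$ enters (1) only through $y_i=(\langle v_i,u_{ij}\rangle)_{j\sim i}$. The attainable vectors $y_i$ form $\operatorname{ran}\Gamma_i$, and each is realized by $v_i=\sum_j(\Gamma_i^+y_i)_ju_{ij}$.

Call $\Gamma_i$ *standard* if it is distributed as the Gram matrix of $\deg i$ independent uniform unit vectors in $\mathbb R^d$. In that case, almost surely, any $d$ or fewer coordinates of $y_i\in\operatorname{ran}\Gamma_i$ can be prescribed, and $d$ zero coordinates force $y_i=0$.

**Lemma B.1.** *On a finite tree, suppose the feature density depends only on the weights $w$. Then the $\Gamma_k$ are standard, mutually independent, and independent of $w$. Given $w$ and all $\Gamma_k$, the law of the features in $B_r(i)$ depends only on the weights inside $B_r(i)$ and on $(\Gamma_k)_{k\in B_{r-1}(i)}$.*

*Proof.* Given $w$, the features have the same law as under the uniform product measure. Root the tree at $i$, draw $h_i$ uniformly, and process the nodes in breadth-first order. At node $k$, draw independent uniform unit vectors $u_{kl}\in h_k^\perp$ for its children, and set $h_l=\cos\theta_{kl}h_k+\sin\theta_{kl}u_{kl}$.

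When $k$ is processed, at most one of its directions is already fixed, namely the one to its parent. By orthogonal invariance, $\Gamma_k$ is standard conditionally on $w$ and everything drawn earlier. Processing $B_{r-1}(i)$ produces exactly the features in $B_r(i)$ and uses only the weights inside that ball. All later Gram matrices are independent of these features and of $w$. ∎

**The Gram model.** On any graph, let the $\Gamma_i$ be independent and standard. Call $y=(y_i)$ *admissible* if each $y_i\in\operatorname{ran}\Gamma_i$ is a square-integrable function of $(\Gamma_k)_{k\in B_{r-1}(i)}$. Put $(Jy)_{ij}=y_{ij}+y_{ji}$, let $\mathbf 1_e$ be the indicator of $e$, and define
$$\beta_r(e)=\inf_{y\text{ admissible}}\mathbb E\|Jy-\mathbf 1_e\|^2.\tag{4}$$
This lies in $[0,1]$ and is nonincreasing in $r$.

For $\sigma\in\{\pm1\}^{\mathcal E}$, let $\Sigma_i=\operatorname{diag}(\sigma_{ij})_{j\sim i}$, $\Gamma_i^\sigma=\Sigma_i\Gamma_i\Sigma_i$, and $(T_\sigma y)_i(\Gamma)=\Sigma_iy_i(\Gamma^\sigma)$. Call an admissible $y$ *$e$-odd* if $T_\sigma y=\sigma_ey$ for all $\sigma$.

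**Lemma B.2.** *For $F\subseteq\mathcal E$ and deterministic $b$, let $Q_F(b)=\inf_y\mathbb E\sum_{g\in F}(Jy-b)_g^2$, over admissible $y$.*

*(a) $Q_F(b)=\sum_eQ_F(\mathbf 1_e)b_e^2$.*

*(b) In $Q_F(\mathbf 1_e)$ one may restrict to $e$-odd $y$. Such $y$ vanish outside $B_{r-1}(e)$.*

*(c) If $y^e$ is $e$-odd for each $e$, the residuals $Jy^e-\mathbf 1_e$ are pairwise orthogonal in $L^2$.*

*Proof.* The family $\Gamma^\sigma$ has the law of $\Gamma$, so $T_\sigma$ preserves admissibility. On random edge vectors define $(T_\sigma z)_g(\Gamma)=\sigma_gz_g(\Gamma^\sigma)$. This preserves the $L^2$ norm of each coordinate, and $JT_\sigma=T_\sigma J$.

(a) As a squared distance to a linear subspace, $Q_F$ is a quadratic form in $b$. It is invariant under all sign changes of $b$, so it is diagonal.

(b) The average of $\sigma_eT_\sigma y$ over $\sigma$ is $e$-odd. Its residual is the average of $\sigma_eT_\sigma(Jy-\mathbf 1_e)$, which is no larger by convexity. If $\sigma$ flips only $e$ and $i\notin B_{r-1}(e)$, then $(T_\sigma y)_i=y_i$, so oddness forces $y_i=0$.

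(c) For that same $\sigma$, the residuals of $e$ and of any $f\ne e$ lie in the $-1$ and $+1$ eigenspaces of the isometry $T_\sigma$. ∎

By (b), $\beta_r(e)$ depends only on $m$, $r$ and $B_{2r}(e)$.

In the next three lemmas, $\Delta\ge3$, $n=\Delta-1$ and $1\le d\le n$. Constants may depend on $d$ and $\Delta$. For independent uniform unit vectors $x_0,\dots,x_n\in\mathbb R^d$ and $z\in(0,\infty)^n$, put
$$\Psi(z)=x_0^T\Big(\sum_{j=1}^nx_jx_j^T/z_j\Big)^{-1}x_0.$$
Lagrange multipliers give
$$\Psi(z)=\min\Big\{\sum_jz_ja_j^2:\sum_ja_jx_j=x_0\Big\},\qquad
\frac1{\Psi(z)}=\min\Big\{\sum_j\frac{\langle v,x_j\rangle^2}{z_j}:\langle v,x_0\rangle=1\Big\}.\tag{5}$$
In particular, $\Psi$ is nondecreasing in each argument. Write $X=\Psi(1,\dots,1)$, and let $z_{(d)}$ be the $d$-th smallest entry of $z$.

**Lemma B.3.** *(a) There are almost surely positive and finite $\zeta_\pm$, depending only on the $x_j$, such that $\zeta_-z_{(d)}\le\Psi(z)\le\zeta_+z_{(d)}$. They satisfy $\mathbb P(\zeta_-<\gamma)\le C\sqrt\gamma$ and $\mathbb E\zeta_+^{1/4}<\infty$.*

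*(b) If $d\le\Delta-3$, then $\mathbb EX\le\rho_+$.*

*(c) If $d\ge4$, then $\mathbb EX^{-1}\le1/\rho_-$.*

*Proof.* (a) For $S\subset\{1,\dots,n\}$ of size $d-1$, let $\nu_S$ be a unit normal to $(x_j)_{j\in S}$. For any index $j\notin S$, including $0$, we have $\mathbb P(|\langle\nu_S,x_j\rangle|<t)\le Ct$.

In the second formula of (5), let $S$ index the $d-1$ smallest entries of $z$ and take $v=\nu_S/\langle\nu_S,x_0\rangle$. This gives the lower bound with $\zeta_-=n^{-1}\min_S\langle\nu_S,x_0\rangle^2$. In the first formula, expand $x_0$ in the basis indexed by the $d$ smallest entries. This gives the upper bound with $\zeta_+=d\max_{S,\,j\notin S}\langle\nu_S,x_j\rangle^{-2}$. Both estimates follow by a union bound.

(b) The function $t\mapsto x_0^T(\sum_jt_jx_jx_j^T)^{-1}x_0$ is convex. Take independent $t_j\sim\chi^2_d/d$, which have mean 1. Then $W=d\sum_jt_jx_jx_j^T$ is a standard Wishart matrix with $n$ degrees of freedom, so $\mathbb EW^{-1}=I/(n-d-1)$. Jensen's inequality gives $\mathbb EX\le d/(n-d-1)=\rho_+$.

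(c) Rotate $x_0$ to the first coordinate vector. Write $x_j=(\xi_j,(1-\xi_j^2)^{1/2}o_j)$, where $o_j$ is a uniform unit vector in $\mathbb R^{d-1}$ independent of $\xi_j$. Let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the column space of the matrix with rows $(1-\xi_j^2)^{1/2}o_j^T$. Then $\operatorname{tr}\Pi=\Delta-d$, and $X^{-1}=\xi^T\Pi\xi$ by (5).

The signs of the $\xi_j$ are independent of their moduli and of $\Pi$, so $\mathbb EX^{-1}=\sum_j\mathbb E\xi_j^2\Pi_{jj}$. By the Sherman–Morrison formula, $\Pi_{jj}=1/(1+(1-\xi_j^2)Y_j)$, where
$$Y_j=o_j^T\Big(\sum_{l\ne j}(1-\xi_l^2)o_lo_l^T\Big)^{-1}o_j$$
is independent of $\xi_j$. Hence
$$\mathbb E\xi_j^2\Pi_{jj}\le\mathbb E\frac{\xi_j^2}{1-\xi_j^2}\cdot\mathbb E\frac1{1+Y_j}\le\frac{\mathbb E\Pi_{jj}}{d-3},$$
because $\xi_j^2/(1-\xi_j^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{d-1}$ variables. Sum over $j$. ∎

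Place an independent copy of $(x_0,\dots,x_n)$ at each node of the rooted $n$-ary tree, and define
$$X_0=0,\qquad X_{k+1}=\Psi\big(1+X_k^{(1)},\dots,1+X_k^{(n)}\big),\qquad \eta_k=\mathbb E\frac1{1+X_k+X_k'}.\tag{6}$$
Here $X_k^{(j)}$ is computed in the $j$-th subtree, and a prime denotes an independent copy. By induction, $X_k\le X_{k+1}$ pointwise.

**Lemma B.4.** $\beta_{2r}\le\eta_r\le\beta_r$.

*Proof.* Fix $\Gamma$ and minimize $\|Jy-\mathbf 1_e\|^2$ over all $y_i\in\operatorname{ran}\Gamma_i$ supported in $B_{r-1}(e)$. Root the tree at $e$, and regard $e$ as the parent edge of its endpoints. Suppose a node at distance $r-k$ from $e$, $1\le k\le r$, contributes $t$ to its parent edge. We claim that the least total cost on the edges below it is $t^2/X_k$, with $X_k$ computed in its subtree.

For $k=1$ this is (5). For the inductive step, a contribution $a$ to a child edge costs
$$\min_t\big[(a+t)^2+t^2/X_k\big]=a^2/(1+X_k)$$
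on and below that edge, and (5) applies again. The overall minimum is therefore
$$\min_{t,t'}\Big[(t+t'-1)^2+\frac{t^2}{X_r}+\frac{t'^2}{X_r'}\Big]=\frac1{1+X_r+X_r'}.$$
With Lemma B.2(b), this gives $\beta_r\ge\eta_r$.

The minimizer depends only on the Gram matrices in $B_{r-1}(e)$, a set of diameter $2r-1$. Replace it by zero whenever its norm exceeds $K$. The result is admissible at depth $2r$ and costs 1 on the exceptional event. Letting $K\to\infty$ gives $\beta_{2r}\le\eta_r$. ∎

We also need a trace identity. Take $\Delta$ independent uniform unit vectors $x_l$ and, independently, $\Delta$ independent copies $z_l$ of $1+X_k$. The numbers
$$\lambda_l=z_l^{-1}x_l^T\Big(\sum_{i=1}^\Delta x_ix_i^T/z_i\Big)^{-1}x_l$$
sum to $d$. By Sherman–Morrison, $\lambda_l=\Psi_l/(z_l+\Psi_l)$, where $\Psi_l$ is $\Psi$ evaluated on the other $n$ indices with $x_l$ in the role of $x_0$. This $\Psi_l$ is a copy of $X_{k+1}$ independent of $z_l$. Thus
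$$\mathbb E\frac{X_{k+1}}{1+X_k'+X_{k+1}}=\alpha.\tag{7}$$

**Lemma B.5.** *Let $k_j\ge0$ and $c_j\ge1$. Suppose $X_{k_j}/c_j$ and $X_{k_j+1}/c_j$ both converge in law on $[0,\infty]$ to the same $Z$. Then $q=\mathbb P(Z=\infty)$ is $0$ or $1$.*

*Proof.* Call a value *low* if it is at most $c_jL_j$, and *high* if it is at least $c_jL_j^4$. Choose $L_j\to\infty$ so slowly that $1+X_{k_j}$ and $X_{k_j+1}$ are each low with probability tending to $1-q$ and high with probability tending to $q$.

Use the setting of (7) with $k=k_j$, and let $N$ count the low $z_l$. With probability tending to 1, every $z_l$ and $\Psi_l$ is low or high, and all the associated $\zeta_\pm$ lie in $[1/L_j,L_j]$. On this event, Lemma B.3(a) shows that $\Psi_l$ is high exactly when fewer than $d$ of the other $z_i$ are low. Therefore
$$q=f(q),\qquad f(x):=\mathbb P\big(\mathrm{Bin}(n,1-x)\le d-1\big).$$

On the same event, if $N\le d$, every low index has $\lambda_l=1-o(1)$, so the $\lambda_l$ of the high indices sum to $d-N+o(1)$. If $N>d$, every high index has $\lambda_l=o(1)$. Hence
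$$\mathbb E[\lambda_1;\,z_1\text{ high}]\to\frac1\Delta\mathbb E\big(d-\mathrm{Bin}(\Delta,1-q)\big)_+=\int_0^qf(x)\,dx.$$
The last equality holds because both sides vanish at $q=0$ and have derivative $f(q)$. On the other hand, $X_{k+1}\ge X_k$ and symmetry give
$$\mathbb E[\lambda_1;\,z_1\text{ high}]\ge\frac12\,\mathbb E\Big[\frac{X_k+X_k'}{1+X_k+X_k'};\ 1+X_k\text{ and }1+X_k'\text{ high}\Big]\to\frac{q^2}2.$$

Suppose $0<q<1$. Since $f$ fixes $0$, $q$ and $1$, Rolle's theorem gives $0<a<q<a'<1$ with $f'(a)=f'(a')=1$. The derivative $f'(x)$ is proportional to $x^{n-d}(1-x)^{d-1}$, which is strictly log-concave because $n\ge2$. So $f'<1$ on $(0,a)$ and $f'>1$ on $(a,a')$. It follows that $f(x)<x$ on $(0,q)$, and hence $\int_0^qf<q^2/2$. This is a contradiction. ∎

## B.1 Proof of Theorem 1

> **Theorem B.6** (General version of Theorem 1). *Let $\mathcal E^\circ$ be the set of tree-like edges of an arbitrary graph, and define $\beta_r(e)$ by (4). Then*
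> $$0\ \le\ \inf_{\text{depth-}r\text{ rules }v}\mathcal D(v)-\sum_{e\in\mathcal E^\circ}\beta_r(e)\,\mathbb Eb_e^2\ \le\ \sum_{e\notin\mathcal E^\circ}\mathbb Eb_e^2.$$

Let $F$ consist of the edges inside $B_r(e)$ for some $e\in\mathcal E^\circ$. For such an edge $g$, the ball $B_{r+s}(g)$ lies in the tree $B_{2r+s}(e)$. Enlarge the Gram model by an independent copy of the true weight vector $w$. By Lemma B.1, for each $g\in F$, the data
$$(\Gamma_k)_{k\in B_{r-1}(g)}\quad\text{and the weights inside }B_{r+s}(g)\tag{8}$$
have the same joint law in the model as they do for the true features.

**Lower bound.** Take a depth-$r$ rule and its vectors $y_i$. For each endpoint $i$ of an edge in $F$, let $\bar y_i$ be the conditional expectation of $y_i$ given $(\Gamma_k)_{k\in B_{r-1}(i)}$ and the weights inside $B_{r+s}(i)$. Then $\bar y_i\in\operatorname{ran}\Gamma_i$. Set $\bar y_i=0$ at other nodes.

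Let $g=ij$ lie inside $B_r(e)$, with $e\in\mathcal E^\circ$. The vector $y_i$ is a function of the features in $B_r(i)$ and the weights inside $B_{r+s}(i)$. By Lemma B.1, $\bar y_i$ is also its conditional expectation given all Gram matrices and weights of the tree $B_{2r+s}(e)$. The same holds for $j$, so Jensen's inequality gives $\mathbb E(Jy-b)_g^2\ge\mathbb E(J\bar y-b)_g^2$.

The right side involves only (8), so it can be computed in the model. There, for almost every fixed $w$, the vector $b$ is deterministic and $\bar y$ is admissible. Summing over $g\in F$ and applying Lemma B.2(a),
$$\mathcal D(v)\ge\mathbb EQ_F(b)\ge\sum_{e\in\mathcal E^\circ}Q_F(\mathbf 1_e)\,\mathbb Eb_e^2.$$
For $e\in\mathcal E^\circ$, the residual of an $e$-odd family is supported in $F$. Hence $Q_F(\mathbf 1_e)=\beta_r(e)$.

**Upper bound.** Choose an $e$-odd $y^e$ for each $e\in\mathcal E^\circ$, and let $y^e=0$ for the other edges. Evaluate $y=\sum_eb_ey^e$ at the true Gram matrices. By Lemma B.2(b), $y_i$ uses only features in $B_r(i)$ and curvatures inside $B_r(i)$. It is square-integrable by Lemma B.1, so it defines a depth-$r$ rule $v$.

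The residual on $g\in F$ is a function of (8), and the residual on $g\notin F$ is $-b_g$. We may therefore compute the defect in the model, where Lemma B.2(c) gives
$$\mathcal D(v)=\sum_{e\in\mathcal E^\circ}\mathbb E\|Jy^e-\mathbf 1_e\|^2\;\mathbb Eb_e^2+\sum_{e\notin\mathcal E^\circ}\mathbb Eb_e^2.\tag{9}$$
Take the infimum over the $y^e$. ∎

## B.2 Proof of Theorem 2

Let $\tau(k)\in\{1,2,\dots,\infty\}$ be the round in which node $k$ is deleted. Call an edge $kl$ *live at $k$* if $\tau(l)\ge\tau(k)$. If $\tau(k)<\infty$, at most $d$ edges are live at $k$.

**Surviving edges.** Suppose both endpoints of $e$ have $\tau>r$. Fix $\Gamma$ outside a null set, and suppose $Jy=\mathbf 1_e$ for some $y$ supported in $B_{r-1}(e)$, with $y_k\in\operatorname{ran}\Gamma_k$. We show by downward induction on $\ell\le r$ that $y_k=0$ whenever $k$ is at distance $\ell$ from $e$ and $\tau(k)>r-\ell$.

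For $\ell=r$ this is the support condition. For $\ell<r$, node $k$ has at least $d+1$ neighbors with $\tau>r-\ell-1$, and at least $d$ of them are children. Each such child $l$ has $y_l=0$, which forces $y_{kl}=0$. So $y_k$ has $d$ zero coordinates and vanishes.

At $\ell=0$ this contradicts $(Jy)_e=1$. Thus $\mathbf 1_e$ almost surely has positive distance from the finite-dimensional space of such vectors $Jy$. By Lemma B.2(b), $\beta_r(e)$ is at least the expected square of this distance, so it is positive.

**Deleted edges.** Let $i$ be an endpoint of $e$ with least $\tau$, and suppose $\tau(i)\le r$. Put $A_0=\{i\}$, and let $A_{\ell+1}$ consist of the children $l$ of nodes $k\in A_\ell$ with $\tau(l)<\tau(k)$. Then $A_r=\emptyset$, and the parent edge of each $k\in A_\ell$ is live at $k$.

Start from $y=0$ and work outward. At $k\in A_\ell$, choose the shortest $y_k\in\operatorname{ran}\Gamma_k$ that cancels the current residual on the parent edge and vanishes on the other edges live at $k$. Replace it by zero if its norm exceeds $K_\ell$. Each $y_k$ is bounded and depends only on the Gram matrices along the path from $i$ to $k$, so $y$ is admissible.

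A residual remains only on the parent edge of a node where a replacement occurred. At level $\ell$ its size is at most $K_{\ell-1}$, where $K_{-1}=1$. For fixed $K_0,\dots,K_{\ell-1}$, the probability of a replacement at level $\ell$ tends to zero as $K_\ell\to\infty$. Choosing the thresholds in order makes the expected cost arbitrarily small. Hence $\beta_r(e)=0$.

**Arbitrary graphs.** Set $v_i=0$ if $\tau(i)>r$. For $t=r,\dots,1$, give each node with $\tau(i)=t$ the shortest tangent vector satisfying, for $j\sim i$,
$$\langle v_i,u_{ij}\rangle=\begin{cases}b_{ij}-\langle v_j,u_{ji}\rangle,&\tau(j)>t,\\ b_{ij}/2,&\tau(j)=t.\end{cases}$$
There are at most $d$ conditions, and they are independent for almost all features. Every edge then satisfies (1). By induction, $v_i$ uses only features and curvatures in $B_{r-t+1}(i)$. ∎

## B.3 Proof of Theorem 3

If $d\ge\Delta$, the first round of peeling deletes everything. If $d<\Delta$, peeling deletes nothing. Theorem 2 thus gives part 1, and positivity of $\beta_r$ in the other cases. From now on $d<\Delta$. By Lemma B.4 and monotonicity, it suffices to prove the remaining claims for $\eta_k$.

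**The limit.** From (7) and $X_{k+1}\ge X_k$,
$$\eta_k=1-2\,\mathbb E\frac{X_k}{1+X_k+X_k'}\ge1-2\alpha.$$
Lemma B.5 with $k_j=j$ and $c_j=1$ shows that $\lim_kX_k$ is almost surely infinite or almost surely finite. In the first case $\eta_k\to0$. In the second, passing to the limit in (7) gives $\eta_k\to1-2\alpha$. Since $\eta_k\ge\max\{1-2\alpha,0\}$, the limit equals this maximum in both cases. This proves part 3.

**Exponential lower bound.** Lemma B.3(a) gives
$$\mathbb EX_{k+1}^{1/4}\le n\,\mathbb E\zeta_+^{1/4}\,\big(1+\mathbb EX_k^{1/4}\big).$$
By Markov's inequality, $\mathbb P(X_k\le e^{C'k})\ge1/2$ for some constant $C'$. Thus $\eta_k\ge1/(4+8e^{C'k})$.

**Growth of a quantile.** Let $\alpha>1/2$. Then $d\ge2$, and $X_k\to\infty$ almost surely because $\eta_k\to0$. The event $z_{(d)}<t$ requires two entries below $t$, so Lemma B.3(a) gives
$$\mathbb P(X_{k+1}<\gamma t)\le C\sqrt\gamma+n^2\,\mathbb P(X_k<t)^2.\tag{10}$$
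Put $\delta_i=2^{-2^i}/(2n^2)$ and $t_k=\inf\{t:\mathbb P(X_k\le t)\ge\delta_0\}$. Then $t_k$ is nondecreasing and tends to infinity. We claim that, for some $K$, we have $t_{k+K}\ge2t_k$ for all $k\ge K$.

Otherwise, for every $j$ there is $a_j\ge j$ with $t_{a_j+j}<2t_{a_j}$. Put $c_j=t_{a_j}$, so that $c_j\to\infty$. The sequence $X_k/(c_j+X_k)$ is nondecreasing in $k$ and lies in $[0,1]$. Hence its expected increment from $k_j$ to $k_j+1$ is at most $1/j$ for some $k_j\in[a_j,a_j+j)$. Along a subsequence, $X_{k_j}/c_j$ and $X_{k_j+1}/c_j$ therefore converge in law to the same $Z\in[0,\infty]$. Monotonicity and the choice of quantiles give
$$\mathbb P(Z<1)\le\delta_0\le\mathbb P(Z\le2).$$

By Lemma B.5, $Z$ is almost surely finite. Apply (10) at scale $c_jt$, and let first $j\to\infty$ and then $t,\gamma\to0$. This shows that $q_0=\mathbb P(Z=0)$ satisfies $q_0\le n^2q_0^2$. As $q_0\le\delta_0<n^{-2}$, we get $q_0=0$. Now (7) yields $\alpha=\mathbb E[Z/(Z+Z')]=1/2$, a contradiction. The claim follows, so $t_k\ge e^{ak}$ for some $a>0$ and all large $k$.

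**Exponential upper bound.** Let $\gamma_i=(\delta_{i+1}/(2C))^2$. Since $n^2\delta_i^2=\delta_{i+1}/2$, induction using (10) gives
$$\mathbb P(X_{k+i}<t_k\gamma_0\cdots\gamma_{i-1})\le\delta_i.$$
Also $\gamma_0\cdots\gamma_{i-1}\ge e^{-A2^i}$ for some constant $A>0$. Hence $\eta_{k+i}\le\delta_i+e^{A2^i-ak}$ for large $k$. Choose $i$ with $ak/(4A)\le2^i\le ak/(2A)$. For large $k$ we have $i\le k$, so
$$\eta_{2k}\le2^{-ak/(4A)}+e^{-ak/2}.$$
This proves part 2. ∎

## B.4 Derivation of Proposition 4

For GNRF,
$$(Rv-b)_{ij}=\tfrac12\sum_{k\sim i,\,k\ne j}b_{ik}(\Gamma_i)_{jk}+\tfrac12\sum_{l\sim j,\,l\ne i}b_{jl}(\Gamma_j)_{il}.$$
By Lemma B.1, the Gram entries here are independent of the coefficients. They are centered and uncorrelated, with variance $1/d$. The expected square is thus $\frac1{4d}\sum_f\mathbb Eb_f^2$, over the edges $f$ adjacent to $ij$. Each edge is adjacent to $2(\Delta-1)$ others, which gives the first claim.

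At depth one, we may assume in (4) that $y$ is supported on the endpoints of $e=ij$. The vectors $y_i$ and $y_j$ are independent. With $a=\mathbb Ey_{ij}$ and $a'=\mathbb Ey_{ji}$,
$$\mathbb E\|Jy-\mathbf 1_e\|^2=\mathbb E\|y_i\|^2+\mathbb E\|y_j\|^2+2aa'-2a-2a'+1.$$
Let $P_i$ be the orthogonal projection onto $\operatorname{ran}\Gamma_i$. Its trace is $d$, so $\mathbb E\|P_i\mathbf 1_e\|^2=\alpha$ by exchangeability. Since $a=\mathbb E\langle y_i,P_i\mathbf 1_e\rangle$, Cauchy–Schwarz gives $\mathbb E\|y_i\|^2\ge a^2/\alpha$, with equality at $y_i=(a/\alpha)P_i\mathbf 1_e$. The same holds at $j$.

The resulting convex quadratic is minimized at $a=a'=\alpha/(1+\alpha)$, with value $(1-\alpha)/(1+\alpha)$. The minimizer is $e$-odd, and superposing these minimizers as in (9) gives the stated rule. ∎

## B.5 Proof of Theorem 5

**Lower bound.** In the first formula of (5), use the coefficients $a_j$ that are optimal for $z=(1,\dots,1)$. They satisfy $\sum_ja_j^2=X$ and are independent of the subtrees in (6). By Lemma B.3(b),
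$$\mathbb EX_{k+1}\le\mathbb EX\,(1+\mathbb EX_k)\le\rho_+(1+\mathbb EX_k).$$
So $\mathbb EX_r\le\rho_++\dots+\rho_+^r$. Lemma B.4 and Jensen's inequality now give
$$\beta_r\ge\eta_r\ge\frac1{1+2\,\mathbb EX_r}\ge\Phi_r(\rho_+).$$

**Upper bound.** NBRF is linear in $b$. We describe its response $y^e$ to $b=\mathbf 1_e$ in the Gram model, rooted at $e$. For $k\in B_{r-1}(e)$ with parent edge $g$, let $a_k=P_k\mathbf 1_g/(P_k)_{gg}$. This is the shortest vector in $\operatorname{ran}\Gamma_k$ equal to 1 on $g$. If $g=kj$, its entries are $a_{kl}=\langle p_{kj},u_{kl}\rangle$. By (5), the sum of $a_{kl}^2$ over the children $l$ is distributed as $X^{-1}$.

Set $\pi_k=1$ at both endpoints of $e$, and $\pi_l=-a_{kl}\pi_k$ for a child $l$ of $k$. Unfolding (3), a node at distance $\ell<r$ from $e$ has
$$y^e_k=\omega_\ell\,\pi_k\,a_k,$$
and all other nodes have $y_k^e=0$. Since $\pi_k$ is independent of $\Gamma_k$, Lemma B.3(c) gives
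$$\mathbb E\sum_{\operatorname{dist}(l,e)=\ell}\pi_l^2=2\,(\mathbb EX^{-1})^\ell\le2\rho_-^{-\ell},\qquad 0\le\ell\le r.$$
Thus $y^e$ is admissible. Replacing $\Gamma$ by $\Gamma^\sigma$ multiplies $a_{kl}$ by $\sigma_g\sigma_{kl}$. These signs telescope along each path, so $y^e$ is $e$-odd.

Write $\Phi=\Phi_r(\rho_-)$, and note that $\omega_r=0$. The residual on $e$ is $2\omega_0-1=-\Phi$. On the parent edge of a node $l$ at distance $1\le\ell\le r$, it is $(\omega_\ell-\omega_{\ell-1})\pi_l=-\Phi\rho_-^\ell\pi_l$. All other residuals vanish. Therefore
$$\mathbb E\|Jy^e-\mathbf 1_e\|^2\le\Phi^2\Big(1+2\sum_{\ell=1}^r\rho_-^\ell\Big)=\Phi.$$
By (9), NBRF has relative defect at most $\Phi_r(\rho_-)$, and by Theorem 1 its relative defect is at least $\beta_r$. Finally, $\rho_-$ and $\rho_+$ both tend to $\alpha/(1-\alpha)$ in the stated limit. ∎
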